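# LOWER BOUNDS FOR PRECONDITIONED INVERSE SUBSPACE ITERATION FROM A RANDOM START WITH VARYING OR NONSYMMETRIC PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Neymeyr's sharp estimates for the Ritz values of preconditioned inverse subspace iteration use only the hypothesis $\|I-B^{-1}A\|_A\le\gamma<1$. We show that, for a random initial subspace, this hypothesis implies no step count polynomial in $\kappa=(1+\gamma)/(1-\gamma)$. For every block size $s$ and every $\delta\in(0,1)$ there is a matrix of order $4s$ with $\lambda_{s+1}=2\lambda_s$ and the following property. For every large $\kappa$, a sequence of symmetric positive definite preconditioners, chosen before the Gaussian start is drawn, makes the iteration miss all wanted eigenvalues for $\exp(c\sqrt\kappa)$ steps with probability at least $1-\delta$. Under a mild condition on its spectrum, every matrix admits such a delay on an open set of initial subspaces independent of $\kappa$. With a single nonsymmetric preconditioner and a matrix of condition number $O(\kappa^3)$, we obtain a delay of $c\kappa^{3/2}$ steps. The results assume exact arithmetic and do not cover a single symmetric preconditioner.

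## 1. INTRODUCTION

Let $A\in\mathbf R^{n\times n}$ be symmetric positive definite, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $x_1,\dots,x_n$. We seek the $s$ smallest eigenvalues and assume $\lambda_s<\lambda_{s+1}$. Let $V$ contain the Ritz vectors of an $s$-dimensional subspace, and let $\Theta$ be the diagonal matrix of its Ritz values $\theta_1\le\dots\le\theta_s$. Preconditioned inverse subspace iteration (SPINVIT) replaces this subspace by the column space of

$$(1.1)\qquad V-B^{-1}(AV-V\Theta),$$

where the preconditioner satisfies

$$(1.2)\qquad \|I-B^{-1}A\|_A\le\gamma<1 .$$

We put $\varepsilon=1-\gamma$, so that $\kappa=(1+\gamma)/(1-\gamma)$ lies between $1/\varepsilon$ and $2/\varepsilon$.

Bramble, Pasciak and Knyazev [4] analyzed (1.1) for accurate initial subspaces. Neymeyr [9] proved a sharp one-step estimate for each Ritz value of an arbitrary subspace, which was simplified in [8]. Since the estimate concerns one step, the preconditioner may change between steps. It need not be symmetric either [2, 3]. If the gap after $\lambda_s$ is fixed and $\theta_s$ is well below $\lambda_{s+1}$, each further digit of $\lambda_s$ costs $O(\kappa)$ steps.

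The estimate degenerates whenever a Ritz value approaches an unwanted eigenvalue, so it does not bound the length of the initial phase. In [9], convergence "from scratch" is expected by analogy with exact subspace iteration, which is the case $\gamma=0$. For that method a *Gaussian start*, meaning the span of $s$ independent standard normal vectors, removes the difficulty. The initial phase then takes a number of steps logarithmic in $n$ if the gap is fixed. The natural improvement of [9] would be the same statement under (1.2), with an additional factor $\kappa$ or a power of $\kappa$.

Later work has improved the theory in other directions. The estimates in [10, 11] capture cluster robustness under assumptions on the initial subspace. Alimisis, Kressner, Shao and Vandereycken [1] obtain convergence under an angle condition for a variant of the vector iteration with a fixed symmetric preconditioner. We know of no lower bound for (1.1) from a random start beyond the obvious order $\kappa$.

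We show that the natural improvement is false, in two ways.

* For symmetric positive definite preconditioners that vary with the step but are prescribed in advance, the initial phase can last $\exp(c\sqrt\kappa)$ steps as $\kappa\to\infty$ (Theorem 3.4). For a fixed matrix of order $4s$ this happens with probability close to one. For every matrix with $n\ge4s$ and $\lambda_{n-2s+1}\ge4\lambda_{2s}$, including the five-point Laplacian of [9, Section 4], it happens with a positive probability independent of $\kappa$.
* For one explicit nonsymmetric preconditioner used in all steps, and a matrix of order $4s$ depending on $\kappa$, the initial phase lasts $c\kappa^{3/2}$ steps with probability close to one (Theorem 4.1).

In both examples of order $4s$ we have $\lambda_{s+1}=2\lambda_s$, and the iterates come exponentially close to a wrong invariant subspace.

It is essential that the preconditioners do not depend on the start. This distinguishes the construction from worst-case arguments such as that of Knyazev and Lashuk [7] for linear systems, where each preconditioner is fitted to the current error. The closest result in spirit is that of Du et al. [5], who make gradient descent from a random start pass a long chain of saddle points of a specially built function. Here the function is the Rayleigh quotient and the dimension is fixed.

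The main idea is to construct a cycle of steps whose composite has derivative zero at a reference subspace. Such a cycle squares the distance to the reference, although it lowers the Ritz values by only $O(\kappa^{-1/2})$. There is therefore room for $c\sqrt\kappa$ cycles. To build a cycle we use weighted coordinates and a polynomial model system, a standard device in control theory [6].

Section 2 fixes the notation and recalls the known estimate. Section 3 contains the exponential bound and Section 4 the example with a fixed preconditioner. Two auxiliary lemmas are proved in Appendix A.

## 2. SPINVIT IN AN $A$-ORTHONORMAL BASIS

We multiply all iterates by $A^{1/2}$ and put $M=A^{-1}$ and $T=A^{1/2}B^{-1}A^{1/2}$. For an arbitrary basis $V$ of the current subspace, a step becomes

$$(2.1)\qquad V'=V+TR(V),\qquad R(V)=MV\Theta(V)-V,\qquad \Theta(V)=(V^TMV)^{-1}V^TV .$$

The eigenvalues of $\Theta(V)$ are the Ritz values. For invertible $S\in\mathbf R^{s\times s}$,

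$$(2.2)\qquad R(VS)=R(V)S,\qquad V^TR(V)=0 .$$

Hence the basis may be renormalized freely. Condition (1.2) reads $\|I-T\|\le1-\varepsilon$ in the spectral norm, and we call such a $T$ *admissible*. A symmetric $T$ is admissible exactly if its spectrum lies in $[\varepsilon,2-\varepsilon]$.

We write $\mathcal V_k$ for the $k$th subspace and $\theta_i^{(k)}$ for its Ritz values. The symbol $\angle$ denotes the largest principal angle in the new basis, that is, in the $A$-inner product.

The following is [9, Lemma 3.1 and Theorem 3.3], combined with the form of the vector estimate in [8] and [2, Theorem 2.1].

**Theorem 2.1.** *An admissible step preserves the dimension and increases no Ritz value. If $\lambda_j\le\theta_i<\lambda_{j+1}$, then*

$$(2.3)\qquad \frac{\theta_i'-\lambda_j}{\lambda_{j+1}-\theta_i'}\le\Big(\gamma+(1-\gamma)\frac{\lambda_j}{\lambda_{j+1}}\Big)^2\frac{\theta_i-\lambda_j}{\lambda_{j+1}-\theta_i}.$$

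Our test matrices consist of four blocks of order $s$:

$$A_\nu=\operatorname{diag}(\tfrac12I,\ I,\ \nu I,\ \nu I),\qquad \nu\ge4,\quad \mu=1/\nu .$$

Let $\mathcal E$ be the eigenspace for the unwanted eigenvalue $\lambda_{s+1}=1$. We write $G=(G_1;G_2;G_3;G_4)$ for a $4s\times s$ matrix partitioned into block rows.

Given $\delta\in(0,1)$, fix a compact set $\mathcal G$ of such matrices on which $G_2$ and $G_3$ are invertible and whose interior has Gaussian measure at least $1-\delta$.

**Lemma 2.2.** *Let $A=A_\nu$, and let $G\in\mathcal G$ span the initial subspace in the original variables. After one admissible step the subspace has the basis*

$$T(\sqrt2\,G_1;G_2;0;0)+O(\sqrt\mu),$$

*with a constant depending only on $\mathcal G$.*

*Proof.* For $V=A^{1/2}G$ we have $\Theta^{-1}=(G^TAG)^{-1}G^TG=O(\mu)$, and (2.1) gives

$$V'\Theta^{-1}=TA^{-1/2}G+(I-T)A^{1/2}G\Theta^{-1}.\qquad\square$$

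## 3. PRESCRIBED SYMMETRIC PRECONDITIONERS

In this section we assume

$$(3.1)\qquad n\ge4s,\qquad \lambda_s<\lambda_{s+1},\qquad \lambda_{n-2s+1}\ge4\lambda_{2s}.$$

**3.1. Scaled coordinates.** Choose $\vartheta\in(\lambda_{2s},\frac43\lambda_{2s})$ that is not an eigenvalue. Let $\Pi$ be the span of $x_{s+j}$ and $x_{n-s+j}$, $j=1,\dots,s$. Let the $j$th column of $V_*$ be a unit vector $v_j\in\operatorname{span}\{x_{s+j},x_{n-s+j}\}$ with positive coefficients and $v_j^TMv_j=1/\vartheta$.

Then $\Theta(V_*)=\vartheta I$, and $R_*=R(V_*)$ has nonzero orthogonal columns. Put $U=R_*(R_*^TR_*)^{-1}$. The columns of $V_*$ and $U$ span $\Pi$, and $U^TV_*=0$, $U^TR_*=I$.

Let $\mathcal N$ be the space of $n\times s$ matrices with columns in $\Pi^\perp$. The restriction $H$ of $\vartheta M-I$ to $\Pi^\perp$ is invertible. Let $W\in\mathcal N$ consist of positive multiples of $x_{n-2s+1},\dots,x_{n-s}$, scaled so that $\|W\|=1$ and $W^TMW$ is a multiple of $I$. By (3.1), $0\preceq\vartheta M\preceq\frac13I$ on the range of $W$.

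Every subspace near $\operatorname{span}V_*$ has a unique basis with $V_*^TV=I$, namely

$$V=V_*+UX+Z,\qquad X\in\mathbf R^{s\times s},\quad Z\in\mathcal N .$$

All components along the wanted eigenvectors are contained in $Z$, which we aim to make small. For small $X_0$ and $\eta>0$ we introduce coordinates $\xi=(p,z)$ by

$$X=X_0+\eta^2p,\qquad Z=\eta z .$$

We assume $0<\varepsilon\le\eta^4$. Up to Lemma 3.3, the symbols $O$ and $o$ refer to $(\eta,X_0)\to0$. They are uniform in $\varepsilon$ and on bounded sets of the other variables. For functions of $\xi$ they include the first and second derivatives.

For the family $A_\nu$ we take $\vartheta=5/4$, include $\mu\to0$ in the limit, and use the matrix $H$ belonging to $\mu=0$. This is possible because $M$, $V_*$ and $U$ are smooth in $\mu\in[0,\frac14]$ and $M$ is never inverted below. The constants in the three lemmas are then independent of large $\nu$.

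Let $V_0=V_*+UX_0$. Since $\Pi$ is invariant under $M$, the matrices $V^TV$ and $V^TMV$ differ from their values at $V_0$ by $O(\eta^2)$. Therefore

$$(3.2)\qquad R(V)=R(V_0)+\eta^2q+\eta r,\qquad q=O(1),\qquad r=Mz\Theta(V)-z=Hz+o(1).$$

Here $R(V_0)$ and $q$ have columns in $\Pi$, while $r\in\mathcal N$. Moreover $U^TR(V)=I+o(1)$.

We will follow a reference point together with a tangent vector $\dot\xi=(\dot p,\dot z)$. Dots denote derivatives in this direction. Put $d=\dot z$ and

$$(3.3)\qquad a=\eta^{-2}R^T\dot V=R^TU\dot p+r^Td=\dot p+z^THd+o(1).$$

We call $(z,a,d)$ the *state*. Differentiating $V^TR=0$ gives

$$(3.4)\qquad V^T\dot R=-\eta^2a^T .$$

**3.2. A cycle with vanishing derivative.** The first lemma shows that SPINVIT can imitate the following two *moves*, where $C\in\mathcal N$ is arbitrary:

$$(3.5)\qquad \mathrm I_C(z,a,d)=(z+C,\ a+2C^THd,\ d),\qquad \mathrm{II}_C(z,a,d)=(z,\ a,\ d+Ca^T).$$

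**Lemma 3.1.** *Fix $\beta\in(0,1]$. Let the reference point $\bar\xi$, its tangent vector and $C$ range over bounded sets, with $\beta\|C\|\le1$. For small $\eta$ and $X_0$, each move has an associated sequence of $O(\eta^{-2})$ admissible symmetric steps, depending continuously on $(\bar\xi,C)$, whose composite $F$ has these properties.*

*(a) On a ball about $\bar\xi$ of radius independent of $\eta,X_0,\varepsilon$, the map $F$ and its first two derivatives are $O(1)$.*

*(b) The new state differs from the result of the move by at most $c_0\beta+o(1)$. The constant $c_0$ depends on the bounds for $C$ and the old state, but not on $\beta$ or $\bar p$.*

*Proof.* We use $T=\varepsilon I+QQ^T$ with $\|Q\|\le1+o(1)$, which is admissible.

In both constructions the $\Pi$-component of $V+QQ^TR$ will be $V_0+O(\eta^2)$. By (3.2), the $\Pi$-component of $R$ is also constant up to $O(\eta^2)$. Adding $\varepsilon R$ and renormalizing thus changes the new coordinates by

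$$(3.6)\qquad \text{a constant of size }O(\varepsilon/\eta^2)\text{ in }p,\ \text{ and a function }O(\varepsilon)\text{ in }(p,z).$$

We omit these terms from the formulas for $\xi'$.

*Move* I. Take one step with $Q=\beta C+(\eta/\beta)U$. Then $V_*^TQ=0$ and $Q^TR=(\eta/\beta)(U^TR+\beta^2C^Tr)$. Hence

$$z'=z+C(U^TR+\beta^2C^Tr),\qquad p'=p+\beta^{-2}U^TR+C^Tr .$$

This proves (a). Since $U^T\dot R=O(\eta^2)$, we obtain

$$z'=z+C+\beta^2CC^THz+o(1),\qquad d'=d+\beta^2CC^THd+o(1),$$

and $\dot p'=\dot p+C^THd+o(1)$. Inserting these in (3.3) proves (b).

*Move* II. Take $\ell=\lceil1/(\beta\eta^2)\rceil$ steps. In each step let bars denote values at the current reference point, and put

$$J=(\bar R^TU)^{-1}\bar r^TC=O(1),\qquad \tilde C=C-\eta UJ,\qquad Q=\bar V-\beta\eta\tilde C .$$

Then $\bar R^T\tilde C=0$ and $Q^T\bar R=0$. The $\Pi^\perp$-component of $Q$ is $O(\eta)$. By (3.2), the function $g=\eta^{-2}Q^TR=\eta^{-2}Q^T(R-\bar R)$ is therefore $O(1)$, and it vanishes at $\bar\xi$.

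Since $V_*^TQ=I$, the renormalized new basis is

$$(V+\eta^2Qg)(I+\eta^2g)^{-1}=V+\eta^2(Q-V)g(I+\eta^2g)^{-1}.$$

In coordinates this reads

$$(3.7)\qquad \xi'=\xi+\eta^2\big(\bar\xi-\xi+\beta(J,-C)\big)\,g\,(I+\eta^2g)^{-1}.$$

The reference point moves only by the terms (3.6). Over all $\ell$ steps, $\bar p$ thus changes by $O(1)$ and $\bar z$ by $o(1)$. On the unit ball about the reference point, each step is the identity plus $O(\eta^2)$, including two derivatives. As $\ell=O(\eta^{-2})$, the chain rule and the discrete Gronwall inequality give (a).

At the reference point, (3.2) and (3.4) yield $\dot g=-a^T-\beta C^THd+o(1)$. Hence (3.7) gives

$$d'=d+\beta\eta^2\,(Ca^T+\beta CC^THd)+o(\eta^2).$$

Apart from (3.6), the change of $\dot V$ is $-\beta\eta^3\tilde C\dot g$, which is orthogonal to $\bar R$. The terms (3.6) change $\dot\xi$, $\bar R^TU$ and $\bar r$ by $O(\eta^4)$. Thus $a'=a+O(\eta^4)$. Summing over the steps, with $\ell\beta\eta^2=1+o(1)$, proves (b). $\square$

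The moves can steer any nonzero tangent vector into the range of $W$. There a single step annihilates it.

**Lemma 3.2.** *Let $\eta$ and $X_0$ be sufficiently small. For every tangent vector $\dot\xi\ne0$ at $\xi=0$ there are $O(\eta^{-2})$ admissible symmetric steps whose composite $F$ satisfies*

$$F(0)=(p,0)\ \text{ for some }p,\qquad DF(0)\dot\xi=0 .$$

*Property (a) of Lemma 3.1 holds. All bounds and thresholds are independent of $\dot\xi$.*

*Proof.* Scale $\dot\xi$ so that its state $(0,a,d)$ has $\|a\|+\|d\|=1$. Let $\mathcal B$ be a closed ball of radius $\tau$ about $\sigma_*=(0,0,W)$ on which the third component has rank $s$.

By Lemma A.1, the given state can be carried to each $\pi\in\mathcal B$ by a succession of moves of fixed types, with parameters continuous in $\pi$. The same moves carry all nearby states to within $\tau/3$ of $\pi$. By compactness, finitely many such successions serve all normalized initial states.

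Replace each move by the steps of Lemma 3.1. The moves are locally Lipschitz, so the accumulated error is at most $c_0'\beta+o(1)$, with $c_0'$ independent of $\beta$. Fix $\beta$ so that $c_0'\beta\le\tau/3$ and $\beta\|C\|\le1$ for all parameters that occur.

Let $(z,a,d)$ now be the final state and $\bar V$ the final reference basis. Put

$$S=(\vartheta\bar V^TM\bar V)^{1/2}=I+o(1),\qquad \Phi(\pi)=(z,\ a,\ d+W-WS).$$

The map $\Phi$ is continuous, and $\|\Phi(\pi)-\pi\|\le\tau$ on $\mathcal B$ for small $\eta$ and $X_0$. By Brouwer's theorem, $\pi\mapsto\sigma_*+\pi-\Phi(\pi)$ has a fixed point. For this $\pi$ we have exactly

$$z=0,\qquad a=0,\qquad d=WS .$$

By (3.3), $\dot p=0$. Since $\Theta$ is even in $z$, also $\dot\Theta=0$. Consequently

$$\dot V=\eta d,\qquad \dot R=\eta\,(Md\,\Theta(\bar V)-d).$$

Define an operator $E$ on the range of $W$ by $Ed=Md\,\Theta(\bar V)$. The matrix $d^TMd$ is a multiple of $\bar V^TM\bar V$, so $d^TEd$ is a multiple of $\bar V^T\bar V$. Hence $E$ is symmetric. It equals $\vartheta M+o(1)$ on the range of $W$, so the spectrum of $(I-E)^{-1}$ lies in $[1-o(1),\frac32+o(1)]$.

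Take a last step with $T=(I-E)^{-1}$ on the range of $W$ and $T=\varepsilon I$ on its orthogonal complement. This step is admissible, and $\dot V+T\dot R=0$. It keeps the reference in $\Pi$, because $T\bar R=\varepsilon\bar R$. By (3.2) and (3.6) it has property (a). The total number of moves is bounded, so the whole composite has this property too. $\square$

We measure distances by

$$\operatorname{dist}_\eta(V,X_0)=\eta^{-2}\|X-X_0\|+\eta^{-1}\|Z\| .$$

**Lemma 3.3.** *There are $\eta_0\in(0,1)$ and $L\ge1$ with the following property. If $\varepsilon^{1/4}\le\eta\le\eta_0$ and $\|X_0\|\le\eta_0$, then there are a matrix $X_1$ with $\|X_1-X_0\|\le L\eta^2$ and a cycle $V\mapsto V^+$ of at most $L\eta^{-2}$ admissible symmetric steps such that*

$$(3.8)\qquad \operatorname{dist}_\eta(V^+,X_1)\le L\operatorname{dist}_\eta(V,X_0)^2\quad\text{whenever}\quad \operatorname{dist}_\eta(V,X_0)\le1/L .$$

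*Proof.* Start with the identity map. As long as the derivative at $0$ of the composite built so far is nonzero, apply Lemma 3.2 to a nonzero vector in its range. Before each application, translate $p$ so that the current reference point is the origin. This changes $X_0$ by $O(\eta^2)$.

Each application lowers the rank of the derivative. After at most $s(n-s)$ applications the derivative is zero. The second derivatives are bounded on a ball of fixed radius, so Taylor's theorem gives (3.8). $\square$

**3.3. The exponential lower bound.** The steps of a cycle depend only on the reference point. They can therefore be fixed before the initial subspace is known.

**Theorem 3.4.** *(a) Let $A$ satisfy (3.1). There are $c,\varepsilon_0>0$ and a nonempty open set $\Omega$ of $s$-dimensional subspaces, all independent of $\gamma$, with the following property. Let $0<\varepsilon=1-\gamma<\varepsilon_0$ and $K=\exp(c/\sqrt\varepsilon)$. There is a sequence of symmetric positive definite preconditioners $B_k$ satisfying (1.2) such that, for every $\mathcal V_0\in\Omega$,*

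$$(3.9)\qquad \theta_1^{(k)}\ge(1-e^{-K})\,\lambda_{s+1},\qquad 0\le k\le K .$$

*All but the first $O(1/\varepsilon)$ of the $B_k$ equal $A$.*

*(b) Let $\delta\in(0,1)$ and $A=A_\nu$ with a fixed $\nu\ge\nu_0(s,\delta)$. Then (a) holds with a set $\Omega$ that contains a Gaussian start with probability at least $1-\delta$. In addition, for $\mathcal V_0\in\Omega$,*

$$\tan\angle(\mathcal V_k,\mathcal E)\le e^{-K/4},\qquad K/2\le k\le K .$$

*Proof.* (a) Fix $\eta_1\in(0,\eta_0]$ with $4L\eta_1^2\le\eta_0$. Let $\Omega$ be given by $\operatorname{dist}_{\eta_1}(V,0)<1/(8L)$, and let $\varepsilon<\eta_1^4$.

First apply cycles with $\eta=\eta_1,\eta_2,\dots$, where $\eta_{j+1}=\max(\eta_j/2,\varepsilon^{1/4})$, as long as $\eta_j>\varepsilon^{1/4}$. Each cycle starts at the reference point reached by its predecessor. By (3.8), a cycle divides the distance by at least $8$, while the change of $\eta$ multiplies it by at most $4$. The distance thus stays below $1/(8L)$. The reference moves by at most $L\sum\eta_j^2\le\eta_0/2$ in total.

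Next apply $m=\lfloor\eta_0/(2L\sqrt\varepsilon)\rfloor$ cycles with $\eta=\varepsilon^{1/4}$. They move the reference by at most $\eta_0/2$, so Lemma 3.3 remains applicable. Each cycle squares the bound for $L\operatorname{dist}_\eta$. After a total of $k_0=O(1/\varepsilon)$ steps we therefore have

$$\|Z\|\le8^{-2^m}.$$

From then on take $T=I$, so that $\mathcal V_k=M^{k-k_0}\mathcal V_{k_0}$. Put $c=\eta_0\ln2/(4L)$. Then $k_0=o(K)$ and $K=o(2^m)$ as $\varepsilon\to0$.

The basis $V$ at step $k_0$ satisfies $V^TV\succeq I$. For $k_0\le k\le K$, the component of a unit vector $v\in\mathcal V_k$ in $\operatorname{span}\{x_1,\dots,x_s\}$ thus has norm at most

$$(3.10)\qquad (\lambda_n/\lambda_1)^K\,8^{-2^m}\le e^{-K},$$

provided $\varepsilon$ is small. Hence $v^TMv\le1/\lambda_{s+1}+e^{-2K}/\lambda_1$, which gives (3.9) for these $k$. For $k<k_0$ it follows from the monotonicity in Theorem 2.1.

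(b) The constants $L$ and $\eta_1$ are independent of large $\nu$. Precede the sequence of part (a) by one step with $T=\varepsilon I+V_*V_*^T$. By Lemma 2.2, the resulting subspace has a basis

$$V_*\,\vartheta^{-1/2}G_2+O(\sqrt\mu+\varepsilon),$$

uniformly for $G\in\mathcal G$. For small $\mu$ and $\varepsilon$ it lies in the open set used in (a). We may therefore take for $\Omega$ the spans of the interior points of $\mathcal G$.

If $\eta_0$ is chosen small enough, the second block of $V$ at step $k_0$ has a bounded inverse. By (3.10),

$$\tan\angle(\mathcal V_k,\mathcal E)=O\big(e^{-K}+\mu^{k-k_0}\big),\qquad k_0\le k\le K .$$

Since $\mu\le1/4$ and $k_0=o(K)$, the last assertion follows. $\square$

A Gaussian start lies in any nonempty open set with positive probability. For every matrix satisfying (3.1), the expected number of steps until even $\theta_1$ falls below $(\lambda_s+\lambda_{s+1})/2$ can therefore exceed $\exp(c'\sqrt\kappa)$ for large $\kappa$.

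## 4. AN EXAMPLE WITH A FIXED PRECONDITIONER

We now use the same preconditioner in every step. Let $A=A_\nu$ with $\nu=\varepsilon^{-3}$. For a constant $\rho\in(0,\frac14]$ put $b=\sqrt{\varepsilon/\rho}$ and

$$(4.1)\qquad T=\begin{pmatrix}\varepsilon I&0&0&0\\0&b^2I&-bI&0\\0&bI&b^2I&0\\0&0&0&\varepsilon I\end{pmatrix}.$$

If $b^2\le\frac12$, then $(1-b^2)^2+b^2\le1-2\varepsilon$, so $T$ is admissible. Its skew part lengthens the basis vectors at a rate of order $\sqrt\varepsilon$ for about $1/\varepsilon$ steps. The wanted components are left behind, and afterwards recover only at a rate of order $\varepsilon$.

**Theorem 4.1.** *For every $s$ and $\delta\in(0,1)$ there are $\rho,c,c',\varepsilon_0>0$ with the following property. Let $0<\varepsilon<\varepsilon_0$ and $k_1=\lfloor c\,\varepsilon^{-3/2}\rfloor$. Apply SPINVIT with (4.1) to $A_\nu$, $\nu=\varepsilon^{-3}$, from a Gaussian start. With probability at least $1-\delta$,*

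$$\tan\angle(\mathcal V_{k_1},\mathcal E)\le e^{-c'/\sqrt\varepsilon},\qquad \theta_1^{(k)}\ge(1-e^{-c'/\sqrt\varepsilon})\,\lambda_{s+1}\quad(0\le k\le k_1).$$

*Proof.* Here $C$ and the constants in $O(\cdot)$ are absolute, and $\varepsilon$ is small in terms of $\rho$ and $\mathcal G$. Normalize the basis to $V=(Y_1;I;X;Y_4)$ and put

$$\Xi=bX,\qquad \zeta=\|(Y_1;Y_4)\|,\qquad \alpha=1-b^2,\qquad \chi=\zeta^2+\mu(1+\|X\|^2).$$

Suppose $\zeta\le1$ and $\|\Xi\|\le2$. We have $I\preceq V^TMV=I+O(\chi)$ and $V^TV=I+X^TX+O(\zeta^2)$. Consequently

$$\|\Theta\|\le2+\|X\|^2,\qquad b^2(\Theta-I)=\Xi^T\Xi+O(\chi),\qquad \mu\Theta=O(\chi).$$

By (2.1), the second block of $V'$ is $N=I+b^2(\Theta-I)+\Xi(I-\mu\Theta)$. The third block, multiplied by $b$, is $\Xi+b^2(\Theta-I)-b^2\Xi(I-\mu\Theta)$. Renormalizing gives

$$(4.2)\qquad N=I+\Xi+\Xi^T\Xi+O(\chi),\qquad \Xi'N=\alpha\Xi+\Xi^T\Xi+O(\chi),$$

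$$(4.3)\qquad \zeta'\le(1+2\varepsilon\|\Theta\|)\,\|N^{-1}\|\,\zeta .$$

*The first step.* Let $G\in\mathcal G$. Lemma 2.2 shows that, uniformly as $\varepsilon\to0$, the first iterate satisfies

$$Y_1\to\sqrt2\rho\,G_1G_2^{-1},\qquad \Xi\to I,\qquad Y_4\to0 .$$

Let $\omega$ be a small absolute constant. For small $\rho=\rho(s,\delta)$ we then have $\zeta_1\le\omega$ and $\|\Xi_1^{-1}-I\|\le\omega$, where subscripts on $\zeta$, $\Xi$ and $\chi$ count steps.

*Suppression.* Let $k_0=\lceil b^{-2}\rceil$, and let $u_k$ be the sequence of Lemma A.2. We claim that, for $1\le k\le k_0$,

$$(4.4)\qquad h_k:=\|\Xi_k^{-1}-u_kI\|\le\frac12,\qquad \zeta_k\le\omega\exp\Big(-\sum_{j<k}\frac1{10u_j}\Big).$$

Assume this up to some $k<k_0$. Then $\|\Xi_j\|\le2/u_j$ and $u_j^2\le Cj$ for $j\le k$, so

$$\sum_{j\le k}\chi_ju_j^2\le C(\omega^2+\mu b^{-6})=C(\omega^2+\rho^3).$$

In particular, all $\chi_ju_j$ are small. Lemma A.2 and (4.2) give $h_{j+1}\le h_j/\alpha+C\chi_ju_j^2$. Since $\alpha^{-k_0}\le C$, it follows that $h_{k+1}\le C(\omega+\rho^3)\le\frac12$.

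At step $k$ we also have

$$\Xi+\Xi^T=\Xi^T(\Xi^{-1}+\Xi^{-T})\Xi\succeq\frac4{9u_k}I .$$

By (4.2), $\|N^{-1}\|\le(1+1/(5u_k))^{-1}$. Moreover $2\varepsilon\|\Theta\|\le4\rho b^2+8\rho/u_k^2\le C\rho/u_k$. For small $\rho$, (4.3) gives $\zeta_{k+1}\le\zeta_k\exp(-1/(10u_k))$. This proves (4.4).

At step $k_0$ we conclude, with an absolute $c_1>0$, that

$$\zeta\le e^{-c_1/b},\qquad \|X\|\le2,\qquad \theta_s\le6,\qquad \Xi+\Xi^T\succeq0 .$$

*Slow recovery.* By Theorem 2.1, $\theta_s\le6$ from now on. The inequality $V^TV\preceq\theta_sV^TMV$ implies

$$(4.5)\qquad (1-6\mu)\|X\|^2\le\theta_s-1+12\zeta^2 .$$

As long as $\zeta^2\le\varepsilon^3$, we thus have $\|X\|\le3$ and $\chi=O(\varepsilon^3)$.

We show that $\Xi+\Xi^T\succeq-\varepsilon I$ persists during this time. If it holds at one step, then (4.2) gives $\|N^{-1}\|\le1+\varepsilon$ and

$$
\begin{aligned}
N^T(\Xi'+\Xi'^T)N&=\alpha(\Xi+\Xi^T)+(1+\alpha)\,\Xi^T(2I+\Xi+\Xi^T)\Xi+2(\Xi^T\Xi)^2+O(\chi)\\
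&\succeq-(\alpha\varepsilon+C\varepsilon^3)I .
\end{aligned}
$$

Since $\alpha\le1-4\varepsilon$, we have $(1+\varepsilon)^2(\alpha\varepsilon+C\varepsilon^3)\le\varepsilon$, as required.

Now (4.3) yields $\zeta'\le(1+C_1\varepsilon)\zeta$ with an absolute $C_1$. Put $c=c_1\sqrt\rho/(2C_1)$. By induction, $\zeta_k\le e^{-c_1/(2b)}\le\varepsilon^{3/2}$ for $k_0\le k\le k_1$.

Finally, (2.3) on the interval $[1,\nu)$ gives $\theta_s^{(k_1)}-1\le Ce^{-\varepsilon(k_1-k_0)}$. Together with (4.5), this shows $\|X\|+\zeta\le e^{-c'/\sqrt\varepsilon}$ at step $k_1$, which bounds the angle. Since $V^TMV\preceq(1+\zeta^2)V^TV$, we have $\theta_1^{(k_1)}\ge1-\zeta_{k_1}^2$. Monotonicity extends this bound to all earlier steps. $\square$

## 5. CONCLUSION

Condition (1.2) yields sharp one-step estimates for every Ritz value, but it does not give SPINVIT the behavior of exact subspace iteration from a random start. As $\kappa\to\infty$, prescribed symmetric preconditioners can cause a delay of $\exp(c\sqrt\kappa)$ steps for a fixed matrix with a wide gap. A single nonsymmetric preconditioner can cause a delay of $c\kappa^{3/2}$ steps, which rules out a bound of order $\kappa\log\kappa$ even when the preconditioner is constant.

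Both statements concern exact arithmetic, and the first relies on exact cancellation. We do not claim that the exponents are optimal. Neither construction treats a preconditioner that is both constant and symmetric. The estimates of [9] use neither property, and our examples show that a bound of order $\kappa\log(n\kappa)$ from a random start can fail if either one is dropped.

## APPENDIX A. TWO AUXILIARY LEMMAS

The first lemma concerns the moves (3.5).

**Lemma A.1.** *Let $(z,a,d)$ be a state with $(a,d)\ne0$. There is a finite succession of moves, of fixed types, that carries it to any prescribed state $\pi=(z_1,a_1,d_1)$ with $\operatorname{rank}d_1=s$. The parameters of the moves depend continuously on $\pi$.*

*Proof.* If $d=0$, a move II makes $d\ne0$.

Suppose $0<\operatorname{rank}d<s$. Choose $y$ with $dy\ne0$, a vector $f$ outside the row space of $d$, and $w\in\Pi^\perp$ outside its column space. Since $Hdy\ne0$, a move I achieves $ay=f$. The move II with $C=wy^T$ then replaces $d$ by $d+wf^T$, which has larger rank.

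We thus reach $\operatorname{rank}d=s$, and a further move I gives $a=I$. Denote this state by $(z,I,d)$ and put

$$C=\tfrac12Hd_1(d_1^TH^2d_1)^{-1}(a_1-I)^T .$$

The moves $\mathrm{II}_{-d}$, $\mathrm I_{z_1-C-z}$, $\mathrm{II}_{d_1}$ and $\mathrm I_C$ produce in turn

$$(z,I,0),\qquad(z_1-C,I,0),\qquad(z_1-C,I,d_1),\qquad(z_1,a_1,d_1).\qquad\square$$

The second lemma treats the recursion (4.2) for $\Xi^{-1}$ without its error terms.

**Lemma A.2.** *Let $0<b^2\le\frac12$ and $\alpha=1-b^2$. Put*

$$\phi(u)=u+\frac{1+b^2u^2}{1+\alpha u},\qquad u_1=1,\qquad u_{k+1}=\phi(u_k).$$

*(a) For $k\le\lceil b^{-2}\rceil$ we have $k\le u_k^2\le Ck$, with an absolute constant $C$.*

*(b) If $u\ge1$ and $h=\|\Xi^{-1}-uI\|\le\frac12$, then $\|(\alpha\Xi+\Xi^T\Xi)^{-1}\|\le3u$ and*

$$\big\|(I+\Xi+\Xi^T\Xi)(\alpha\Xi+\Xi^T\Xi)^{-1}-\phi(u)I\big\|\le h/\alpha .$$

*Proof.* For $u\ge1$ we have $1/(2u)\le\phi(u)-u\le2/u+2b^2u$. Hence

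$$u^2+1\le\phi(u)^2\le(1+2b^2)^2u^2+12,$$

which gives (a).

For (b), write $\Gamma=\Xi^{-1}=uI+D$ and $P=(I+\alpha\Gamma^T)^{-1}$. Because $\alpha(2h+b^2)\le1$,

$$(\|\Gamma\|+b^2)\|P\|\le\frac{u+h+b^2}{1+\alpha u-\alpha h}\le\frac1\alpha .$$

The first bound follows from $(\alpha\Xi+\Xi^T\Xi)^{-1}=\Gamma\Gamma^TP$. The matrix in the second bound equals

$$I+(\Gamma+b^2I)\Gamma^TP-\phi(u)I=\frac{uD+(\Gamma+b^2I)D^TP}{1+\alpha u}.$$

Its norm is at most $h(u+1/\alpha)/(1+\alpha u)=h/\alpha$. $\square$
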